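# A stretched exponential lower bound for deterministic algorithms on acyclic unique sink orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discounted stochastic game of perfect information with two actions in each of $s$ states, the pairs of pure stationary strategies form, barring ties, a hypercube with a unique sink orientation. We show that, for large $s$, a deterministic algorithm that finds the sink of every acyclic unique sink orientation of the $s$-cube must evaluate at least $2^{s^{1/40}}$ vertices in the worst case. The algorithm may jump freely and may see the values of an objective function. The best previous bound, which also covers randomized algorithms, is $s^{\Omega(\log s)}$. Our hard cubes are abstract, and we do not claim that they come from games.

**Key words.** stochastic games – policy iteration – unique sink orientation – completely unimodal function – query complexity

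## 1. Introduction

In a discounted stochastic game (Shapley [1953]), two players steer a system through finitely many states, and one pays the other the discounted sum of the rewards collected. The game has *perfect information* if in each state only one player has a choice. Suppose there are $s$ states with two actions each. A pair of pure stationary strategies is then a vertex $x$ of the cube $\{0,1\}^s$. Call a coordinate $j$ *improving* at $x$ if the owner of state $j$ gains by changing his action there. The set of improving coordinates is the *configuration* of $x$. A pair is optimal exactly when its configuration is empty.

Raghavan and Syed [2003] proved that this cube is *full*. When there are no ties, this means that in every subcube each possible configuration occurs exactly once. Such cubes are also known as *unique sink orientations* (Stickney and Watson [1978], Szabó and Welzl [2001]). Raghavan and Syed gave a deterministic lexicographic search that uses only configurations, and they found it very fast in experiments. They also conjectured that the cube contains no cycle of strict improvements. We ask how fast any deterministic method can be if it relies only on fullness and the absence of cycles.

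We give the method a little more. An injective function $\phi:\{0,1\}^s\to\mathbb R$ is *completely unimodal* if it has exactly one local maximum on every subcube (Williamson Hoke [1988]). Directing each edge towards its larger value gives a full cube without cycles, and every full cube without ties or cycles arises in this way. An *evaluation* of $x$ returns $\phi(x)$ and the configuration of $x$. An algorithm may evaluate any vertices it likes, and all other computation is free.

Szabó and Welzl [2001] asked whether polynomially many evaluations always suffice to find the sink of a unique sink orientation. In the acyclic case, the randomized method that Ludwig [1995] applied to games takes $e^{O(\sqrt s)}$ expected steps (Gärtner [2002]; see Hansen and Zwick [2026] for a recent improvement). Exponential or stretched exponential lower bounds are known for particular rules (Schurr and Szabó [2005], Matoušek and Szabó [2006]). Gärtner [1995] proved an exponential bound for all deterministic algorithms for abstract optimization problems, but those problems lack the cube structure and have a different oracle.

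Bounds for unrestricted algorithms on cubes are much smaller. Schurr and Szabó [2004] proved $\Omega(s^2/\log s)$ for deterministic algorithms, and an almost cubic bound appears in arXiv:2612.31706. Baligács, Disser and Mosis [2026] answered the question of Szabó and Welzl by proving $s^{\Omega(\log s)}$, even for randomized algorithms on acyclic cubes. This leaves room for a quasi-polynomial algorithm.

We rule that out in the deterministic case. *For all large $s$, every deterministic algorithm that maximizes all completely unimodal functions on the $s$-cube makes at least $2^{s^{1/40}}$ evaluations on one of them* (Theorem 2). The games themselves can now be solved in polynomial time from their numerical data. This is due to a preprint of OpenAI, described and extended by Asadi, Chatterjee, Ibsen-Jensen and Totzke [2026]. Our theorem shows that fullness and acyclicity alone cannot give a deterministic algorithm of anything like that speed.

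**A description of our construction:**

An adversary answers $2^k$ evaluations, where $k$ is about $s^{1/40}$.

1. With each answer it keeps a *certificate*, which is a large weighted set of improving moves at the evaluated vertex.
2. Certificates are collected into batches on the schedule of a binary counter. Each batch becomes a *test*, a convex program that asks whether a vertex nearly satisfies some mixture of the certificates in the batch. A vertex that passes is handled by the part of the cube built for that batch. A vertex that fails is sent on to a newer part.
3. A vertex that passes receives a new certificate, obtained from the optimal mixture by unbiased sampling. Only a fraction $O(1/k)$ of the weight is lost. Because the sampling is unbiased, any two certificates continue to contradict each other in very few coordinates.
4. Since contradictions are rare, a newer test can give way to older tests on the disputed coordinates and still remain convex. Old answers are thereby preserved. Convexity gives fullness, and the optimal values exclude cycles.

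Restarting in an unexplored part of the cube is an idea of Schurr and Szabó [2004]. The batching is the logarithmic method of Bentley and Saxe [1980]. That convex programs induce unique sink orientations is known from Szabó and Welzl [2001] and Gärtner and Schurr [2006]. The new steps are 3 and 4. They allow a polynomial number of rounds of batching, whereas losing a constant factor in each round would allow only a logarithmic number.

Sections 2 and 3 define the tests and a procedure that applies them. Section 4 turns the procedure into a cube, and Section 5 gives the adversary. We finish with a small example and an open question.

## 2. Tests

Throughout, $s$ is sufficiently large and $k=\lceil s^{1/40}\rceil$. Put

$$\varepsilon=\frac1{4k},\quad \gamma=\frac\varepsilon8,\quad \kappa=\frac{\varepsilon}{4k},\quad M=\frac{200}{\kappa},\quad \tau=\frac{\varepsilon}{8M},\quad \rho=\frac{\kappa\tau^3}{600kM}. \tag{2.1}$$

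Thus $M=3200k^2$ is an integer and $\rho=\Theta(k^{-14})$.

A *literal* is a pair $\ell=(j,b)$ with $1\le j\le s$ and $b\in\{0,1\}$. It is *true* at $x$ if $x_j=b$, and its *opposite* is $\bar\ell=(j,1-b)$. Let $L$ be the set of literals. A subset of $L$ is *consistent* if it contains no two opposite literals. We identify sets with their indicator functions, multiply functions pointwise, and write $\#$ for cardinality. For nonnegative functions $c,d$ on $L$, let $\bar c(\ell)=c(\bar\ell)$ and

$$|c|=\frac1{\rho s}\sum_{\ell\in L}c(\ell),\qquad c*d=|c\,\bar d|.$$

We call these the *mass* and the *conflict*. Conflict is symmetric and bilinear.

Take the complete binary tree with $2^k$ leaves, which have height $0$. Order its nodes so that each node comes after its left subtree and before its right subtree. The words *earlier* and *later* refer to this order. A node $\nu$ of height $h$ has the *threshold* $\theta_\nu=(2h+2)\varepsilon$.

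A *test* at $\nu$ consists of a list of *members* $c_1,\dots,c_N\in[0,1]^L$, with $1\le N\le 2^k$, and a consistent set $Z_\nu$ called the *sample*. A probability vector $\lambda$ on the members gives a *mixture* $\mu=\sum_i\lambda_ic_i$ and a *demand*

$$\pi(\ell)=\begin{cases}M\mu(\ell)&\text{if }\ell\in Z_\nu,\\ 0&\text{if }\bar\ell\in Z_\nu,\\ \max\{0,\ \mu(\ell)-\mu(\bar\ell)-\tau\}&\text{otherwise.}\end{cases} \tag{2.2}$$

A *system* places tests on all nodes up to and including some leaf. For a member $c$ of $\nu$, write $c^+=c+McZ_\nu$. The system is *admissible* if every member $c$ of every node $\nu$, of height $h$ say, satisfies the following.

(T1): $1-(2h+1)\varepsilon\le|c|\le2$ and $|c^+|\le5$.

(T2): $c*d\le8\rho$ for every member $d$ of $\nu$ or of an earlier node.

(T3): $c^+*Z_\eta\le24/M$ for every earlier node $\eta$.

Until Section 5 we work with a given admissible system. Note that $\pi\le\sum_i\lambda_ic_i^+$ and $\pi\le M\mu$.

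Let $\xi$ be a probability vector on the members of a node $\eta$, with mixture $\mu_\xi$. Define the sets of literals

$$K_\eta(\xi)=\{\ell:\mu_\xi(\bar\ell)\ge\tau/2\},\qquad E_\eta(\xi)=\bar Z_\eta\cup K_\eta(\xi).$$

A later test will be excused from looking at the literals in $E_\eta(\xi)$.

**Lemma 1.** *If $\pi$ is a demand of a node later than $\eta$, then $|\pi K_\eta(\xi)|<\kappa\tau^2/(32k)$ and $|\pi E_\eta(\xi)|<\kappa/4$.*

*Proof.* By (T2),
$$|\pi K_\eta(\xi)|\le\frac{2M}{\tau}\,\mu*\mu_\xi\le\frac{16M\rho}{\tau}<\frac{\kappa\tau^2}{32k}.$$
By (T3), $|\pi\bar Z_\eta|\le24/M<\kappa/8$. Adding the two bounds gives the second claim. □

A *state* of a node is a pair $(a,\lambda)$, where $a\in[0,1]$ and $\lambda$ is a probability vector on its members. The *null state* has $a=0$ and $\lambda$ uniform. Write $D(\lambda\|\xi)=\sum_i\lambda_i\ln(\lambda_i/\xi_i)$ and $H(\lambda)=D(\lambda\|\text{uniform})$, so that $0\le H\le k$. We shall use Pinsker's inequality $D(\lambda\|\xi)\ge\frac12\|\lambda-\xi\|_1^2$.

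An *input* is any $w\in\{0,1\}^L$. We read $w(\ell)=1$ as "$\ell$ is false", but we do not require opposite literals to have opposite values.

Let $P$ be a set of nodes with tests, all on one path from the root, and let $\nu\in P$. For each $\eta\in P$ earlier than $\nu$, let $\xi_\eta$ be either a strictly positive probability vector on the members of $\eta$ or the symbol $\bot$. Put $E_\eta(\bot)=\emptyset$ and $b_\eta(\bot)=0$. Otherwise put

$$b_\eta(\xi_\eta)=\kappa a_\eta+\frac\kappa k\big(H(\lambda_\eta)-D(\lambda_\eta\|\xi_\eta)\big).$$

This is at most $2\kappa$. It is an affine function of the state of $\eta$, because the terms $\lambda_i\ln\lambda_i$ cancel. The *loss* $G_\nu$ is defined by

$$F_\nu=1-|\mu_\nu|+\sup_{(\xi_\eta)}\Big\{\Big|w\,\pi_\nu\prod_\eta\big(1-E_\eta(\xi_\eta)\big)\Big|+\sum_\eta b_\eta(\xi_\eta)\Big\}, \tag{2.3}$$

$$G_\nu=\max\{F_\nu,\ 16(1-a_\nu)\}+\frac\kappa k\big(a_\nu^2+H(\lambda_\nu)\big). \tag{2.4}$$

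The loss depends on $w$, on the state of $\nu$, and on the states of the at most $k$ earlier nodes of $P$. We call the first term inside the supremum the *penalty*.

**Lemma 2.**

*(a) $G_\nu$ is nonnegative and nondecreasing in $w$. It is lower semicontinuous and convex in all the states jointly, and strictly convex in the state of $\nu$.*

*(b) Adding an earlier node to $P$ does not decrease $G_\nu$. If that node is in its null state, $G_\nu$ is unchanged.*

*(c) If $w$ vanishes on the support of a member of $\nu$, then $\nu$ has a state in which $G_\nu\le\theta_\nu$, whatever the other states are.*

*Proof.* (a) Each expression in the supremum is continuous and convex in the states, and nondecreasing in $w$. The maximum in (2.4) is nonnegative, and the last term is nonnegative and strictly convex.

(b) Choosing $\bot$ for the new node gives the old supremum. In the null state, any other choice has $b_\eta\le0$ and cannot increase the penalty.

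(c) Take $a_\nu=1$ and put all the weight on that member. Then $w\pi_\nu=0$. By (T1),
$$G_\nu\le(2h+1)\varepsilon+2\kappa k+2\kappa\le\theta_\nu.\qquad\square$$

A node in state $(a,\lambda)$ *claims* no literal if $a<1/2$. If $a\ge1/2$, it claims the literals of $Z_\nu$ and every $\ell\notin Z_\nu\cup\bar Z_\nu$ with $\mu(\ell)-\mu(\bar\ell)\ge\tau$. The claims of one node are consistent. The next lemma is the purpose of the supremum in (2.3).

**Lemma 3.** *Let $y^*$ assign states to the nodes of $P$. Suppose $w$ and $w'$ agree on every literal that is claimed by $\nu$ and whose opposite is not claimed by an earlier node of $P$. Then $G_\nu$ is the same function for $w$ and $w'$ on a neighborhood of $y^*$.*

*Proof.* By (T1) we always have $F_\nu\le1+5+2\kappa k<8$. If $a_\nu^*<1/2$, then near $y^*$ the maximum in (2.4) is $16(1-a_\nu)$, which does not involve the input.

Suppose $a^*_\nu\ge1/2$. Near $y^*$, the demand $\pi_\nu$ vanishes on every literal not claimed by $\nu$ at $y^*$. Let $\eta$ be an earlier node with $a_\eta^*\ge1/2$. Near $y^*$ we have $a_\eta>1/4$ and $\|\lambda_\eta-\lambda_\eta^*\|_1\le\tau/4$.

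We show that, for any input, the supremum may be restricted to vectors $\xi_\eta$ with $\|\xi_\eta-\lambda_\eta\|_1\le\tau/4$. Replace any other choice by such a vector, with $D(\lambda_\eta\|\xi_\eta)$ sufficiently small.

- If the old choice was $\bot$, then $b_\eta$ rises by more than $\kappa/4$. By Lemma 1 the penalty falls by less than that.
- If the old choice was a vector at distance more than $\tau/4$, then Pinsker's inequality shows that $b_\eta$ rises by more than $\kappa\tau^2/(32k)$. The set $\bar Z_\eta$ was already excused, so by Lemma 1 the penalty again falls by less.

These replacements can be made for one $\eta$ after another.

For the choices that remain, $\|\xi_\eta-\lambda^*_\eta\|_1\le\tau/2$. A literal claimed by $\eta$ at $y^*$ therefore lies in $Z_\eta$ or has $\mu_{\xi_\eta}\ge\tau/2$. In both cases its opposite lies in $E_\eta(\xi_\eta)$. So the restricted supremum involves the input only where $w$ and $w'$ agree. □

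## 3. Procedure

Given an input $w$, the procedure walks down the tree and then back up. Let $P$ be the set of visited nodes that have tests. Once processed, each of them is either *fixed* in some state or *pending*. We use three terms.

- To *solve* $\nu$ is to minimize $G_\nu$ over the states of $\nu$ and of the pending nodes later than $\nu$, subject to $G_\eta\le\theta_\eta$ for each of those pending nodes. Fixed nodes keep their states. To *fix* $\nu$ is to give it its minimizing state.
- A literal is *active* if it is claimed by a fixed node and its opposite is not claimed by an earlier fixed node.
- A pending node is *vouched for* if it has a member whose support consists of active literals on which $w$ vanishes.

**Procedure:**

1. Start at the root with $P=\emptyset$.
2. Let $\nu$ be the current node. If it has no test, write $-1$, move to its left child and repeat step 2. Otherwise add $\nu$ to $P$ and solve it. Let $v$ be the minimum.

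   Case 1: $\nu$ is not a leaf and $v\le\theta_\nu$. Declare $\nu$ pending, write $-1$, move left and repeat step 2.

   Case 2: $\nu$ is not a leaf and $v>\theta_\nu$. Fix $\nu$, write $v$, move right and repeat step 2.

   Case 3: $\nu$ is a leaf. Fix $\nu$, write $v$ and go to step 3.
3. If every pending node is vouched for, stop. Otherwise solve the deepest pending node, fix it, write the minimum and repeat step 3.

The *record* $R(w)$ is the list of numbers written, padded with $-1$ to length $2k+1$. We compare records lexicographically. Let $A(w)$ be the final set of active literals. It is consistent.

The procedure is well defined. The leftmost leaf below each visited node has a test, so the walk ends at a leaf with a test. Nodes are fixed from earlier to later, and when $\nu$ is solved all earlier nodes of $P$ are already fixed. In particular, the set of active literals only grows.

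The pending constraints are always jointly feasible. Indeed, a newly added node may be given its null state by Lemma 2(b), and each later action retains a feasible solution. By compactness and Lemma 2(a), every minimum is attained and the minimizing state of $\nu$ is unique. Feasibility also shows that a node fixed in step 3 has loss at most its threshold.

*Remark 1.* Suppose each of the latest few pending nodes has a member on whose support $w$ vanishes. By Lemma 2(c), their constraints can be met whatever the other states are. Their states do not enter the losses of earlier nodes. They can therefore be deleted when an earlier node is solved, without changing the result. Likewise, if a newly visited internal node and all pending nodes have such members, the procedure moves left.

**Lemma 4.** *If $w\le w'$ pointwise, then $R(w)\le R(w')$. If in addition the records are equal, the two runs coincide.*

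*Proof.* Suppose the runs have coincided so far. We show that the next entry for $w$ is at most that for $w'$, and that the runs still coincide if the entries are equal.

If both runs solve a node, the minimum for $w$ is at most that for $w'$, by Lemma 2(a). The entry is a nondecreasing function of the minimum. Equal entries mean that both runs move left, or that both fix the node with the same minimum. In the latter case a minimizer for $w'$ is also feasible and optimal for $w$, so the fixed states are equal.

In step 3, a node vouched for under $w'$ is also vouched for under $w$. So if only one run stops, it is that of $w$. Its next entry is $-1$, while the other run writes a nonnegative number. □

**Lemma 5.** *If $w'$ agrees with $w$ on $A(w)$, the two runs coincide. In particular, $R(w')=R(w)$ and $A(w')=A(w)$.*

*Proof.* Let $U$ be the set of nodes still pending when the run of $w$ stops. They are the latest nodes of $P$, and each has a member on whose support both $w$ and $w'$ vanish. By Remark 1, as long as the runs coincide, both move left at these nodes and the nodes may be deleted from all problems.

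Let $P^*$ be the set of nodes that the run of $w$ fixes, and let $y^*$ be their states. By Lemma 3, the losses of these nodes, formed with the whole set $P^*$, are the same for $w$ and $w'$ near $y^*$. Suppose the runs have coincided so far, and consider the next action of the run of $w$.

*It declares a node $\nu\in P^*$ pending.* The node $\nu$ and the other pending nodes of $P^*$ will all be fixed in step 3. Their losses at $y^*$ are therefore within their thresholds for $w$, and hence for $w'$. By Lemma 2(b), this remains true when the nodes not yet visited are left out. So the minimum for $w'$ is at most $\theta_\nu$, and that run also moves left.

*It fixes a node $\nu$.* Enlarge the problem by adding the unvisited nodes of $P^*$, with free states and no constraints of their own. If there are any, they lie in the right subtree of $\nu$, so they do not enter $G_\nu$. By Lemma 2(b), for every input the enlarged problem has the same minimum and the same minimizing state of $\nu$.

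For $w$, the point $y^*$ is feasible and optimal in the enlarged problem. The problem for $w'$ is identical near $y^*$, so $y^*$ is feasible and locally optimal there too. That problem is convex, so $y^*$ is globally optimal. The run of $w'$ thus finds the same minimum and fixes the same state.

*It checks whether the pending nodes are vouched for.* This involves the input only on literals that are already active, so the outcome is the same. □

## 4. Hypercubes

For a vertex $x$, let $w^x$ be the input that is $1$ exactly on the literals false at $x$. Write $R(x)$ and $A(x)$ for its record and active set. Let $O(x)$ consist of the coordinates $j$ for which one of the following holds:

- the literal of coordinate $j$ that is true at $x$ is active;
- neither literal of coordinate $j$ is active, and $x_j=1$.

Order the vertices lexicographically by

$$\Phi(x)=\big(R(x),\,-\#O(x)\big),$$

breaking any remaining ties by a fixed order of the vertices. Let $\phi$ be any real function that is strictly increasing in the resulting order.

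**Theorem 1.** *For an admissible system, $\phi$ is completely unimodal and the configuration of $x$ is $O(x)$. The cube is full and has no cycle.*

*Proof.* We first verify the pairwise condition of Szabó and Welzl [2001]:

$$\text{if }x\ne x',\text{ some }j\text{ with }x_j\ne x'_j\text{ lies in exactly one of }O(x),\,O(x'). \tag{4.1}$$

If a literal in $A(x)\cap A(x')$ is true at one vertex and false at the other, its coordinate will do. Otherwise there is an input $w$ that agrees with $w^x$ on $A(x)$ and with $w^{x'}$ on $A(x')$. This is why we allowed inputs that do not come from vertices. Lemma 5 gives $A(x)=A(w)=A(x')$. So $x$ and $x'$ differ only in coordinates with no active literal, and any coordinate in which they differ will do.

Next let $j\in O(x)$, and let $x'$ be the neighbor of $x$ in coordinate $j$. We show that $\Phi(x')>\Phi(x)$.

If neither literal of $j$ is active at $x$, the two runs coincide by Lemma 5. Then $O(x')=O(x)\setminus\{j\}$, and the claim follows.

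Otherwise the true literal $\ell$ of $j$ is active, and $\bar\ell$ is not. Let $w$ be $w^x$ with $w(\bar\ell)$ changed to $0$. By Lemma 5, $w$ has the same run as $w^x$. Since $w\le w^{x'}$, Lemma 4 shows that either $R(x')>R(x)$ or the runs coincide. In the latter case we again have $O(x')=O(x)\setminus\{j\}$.

By (4.1), the coordinate of an edge belongs to $O$ at exactly one end of the edge. Hence $O(x)$ is the configuration of $x$ under $\phi$, and there is no cycle. By (4.1) again, the $2^d$ vertices of a $d$-dimensional subcube have distinct configurations within it. Each configuration, including the empty one, therefore occurs exactly once. □

The next lemma lets the adversary extend a system without changing its past answers.

**Lemma 6.** *Extend an admissible system to a larger admissible system. Suppose each node on the path of $x$ that receives a new test has a member supported on literals of $A(x)$ that are true at $x$. Then the path of $x$, $R(x)$ and $A(x)$ are unchanged.*

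*Proof.* The newly tested nodes are later than all the old ones. By Remark 1, the procedure still moves left at them, and they do not affect the solution of any old node. Before the old run stopped, some old pending node was not vouched for, so the new run does not stop sooner. At the moment when the old run stopped, the active set is $A(x)$, and all the new nodes are vouched for. So the new run stops there too. □

## 5. The adversary

We must choose admissible tests so that every evaluated vertex has many true active literals. All random choices come from the following standard sampling lemma.

**Lemma 7.** *Let $0<p\le1/2$, and let at most $\exp(k^4)$ functions $f:L\to[0,M^2]$ be given. There is a consistent set $Z$ such that, for each of them,*

$$\big|\,|fZ|-p|f|\,\big|\le\gamma\max\{p|f|,\ \rho\}.$$

*Proof.* Independently for each coordinate, put its first literal in $Z$ with probability $p$, its second with probability $p$, and neither otherwise. We use the Chernoff bound in this form: if $X$ is a sum of independent variables in $[0,1]$ and $u\ge\mathbb EX$, then $\Pr(|X-\mathbb EX|>\gamma u)\le2\exp(-\gamma^2u/3)$.

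Apply it to $X=M^{-2}\sum_{\ell\in Z}f(\ell)$. A given $f$ fails with probability at most $2\exp(-\gamma^2\rho^2s/(3M^2))$. By (2.1), $\gamma^2\rho^2s/M^2=\Theta(s/k^{34})=\Theta(k^6)$. A union bound finishes the proof. □

The adversary keeps a *pool* of vectors in $[0,M]^L$, initially empty. Each has a *generation* between $0$ and $k+1$. For all pool vectors $o,o'$ of generations $g,g'$, and every sample $Z$ chosen so far, it maintains

$$|o|\le(1+\gamma)^{g+1},\quad o*o'\le4\rho(1+\gamma)^{g+g'},\quad o*Z\le\frac4M(1+\gamma)^g,\quad \#Z\le\frac{3s}M. \tag{5.1}$$

All the powers of $1+\gamma$ here are less than $2$. Each node will add at most $2^{k(M+1)}+1$ vectors. The pool therefore has size $\exp(O(k^3))$, and so do the families to which we apply Lemma 7.

A *certificate of height $h$* is a vector $c\in[0,1]^L$ with $|c|\ge1-(2h+1)\varepsilon$ that is bounded above by a convex combination of pool vectors of generation at most $h$. It is also a certificate of every greater height. It inherits the upper bounds in (5.1), with $g=h$.

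Below, $\mathcal D$ consists of the current pool vectors, the samples chosen so far, and the constant function $1$. Note that $c*1=|c|$.

**Lemma 8.** *For every vertex $x$ there is a set of literals true at $x$ that can be added to the pool with generation $0$, preserving (5.1). It is then a certificate of height $0$.*

*Proof.* Let $X$ be the set of the $s$ literals true at $x$. Apply Lemma 7 with $p=\rho$ to the functions $X\bar d$, for $d\in\mathcal D$. Let $c$ be the intersection of the resulting set with $X$.

Since $\rho|X|=1$, we have $1-\gamma\le|c|\le1+\gamma$. For a pool vector $o$ we get $c*o\le2\rho(1+\gamma)\le4\rho$. For a sample $Z$ we get $c*Z\le3(1+\gamma)/M\le4/M$. Finally, $c*c=0$. □

We call this set a *seed* for $x$.

A mixture may be spread so thinly that it has no demand outside the sample. We therefore move its thin part onto the sample. Given a sample $Z$ and a mixture $\mu$, define

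$$m_\mu=\begin{cases}M\mu(1-\mu)^M&\text{on }Z,\\ 0&\text{on }\bar Z,\\ \mu\big(1-(1-\mu)^M\big)&\text{elsewhere.}\end{cases} \tag{5.2}$$

Since $M\mu e^{-M\mu}\le1$, this vector lies in $[0,1]^L$.

**Lemma 9.** *Suppose the members of all earlier nodes are certificates. Let the next node $\nu$, of height $h$, be given at most $2^k$ certificates of height $h$ as members. One can choose its sample, and add vectors of generation $h+1$ to the pool, so that:*

*(a) (5.1) is preserved, and (T1)–(T3) hold at $\nu$;*

*(b) for every mixture $\mu$ at $\nu$, the vector $m_\mu$ is a convex combination of the new pool vectors, and $|m_\mu|\ge|\mu|-\varepsilon/2$.*

*Proof.* For each sequence $(c_0,\dots,c_M)$ of members, repetitions allowed, put
$$u=c_0(1-c_1)\cdots(1-c_M).$$
Obtain $Z$ from Lemma 7 with $p=1/M$, applied to all the functions $Mu\bar d$, $Mc\bar d$, $d$ and $\bar d$, where $c$ is a member and $d\in\mathcal D$. For each sequence, add to the pool the vector $o$ that equals $Mu$ on $Z$, zero on $\bar Z$, and $c_0-u$ elsewhere.

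(a) Since $0\le u\le c_0$, every $d\in\mathcal D$ satisfies

$$o*d\le(c_0-u)*d+|Mu\bar dZ|\le c_0*d+\gamma\max\{c_0*d,\ \rho\}.$$

The first three bounds in (5.1) are all at least $\rho$. So the bounds on mass, and on conflict with old pool vectors and old samples, pass from $c_0$ to $o$ with one more factor $1+\gamma$.

The new vectors vanish on $\bar Z$. Hence $o*Z=0$, and two new vectors satisfy $o*o'\le c_0*c_0'$. For an old pool vector $d$, Lemma 7 gives

$$|dZ|\le4/M,\qquad d*Z=|\bar dZ|\le4/M. \tag{5.3}$$

For $d=1$ it gives $\#Z\le3s/M$. This proves (5.1).

Condition (T2) and the bounds on $|c|$ in (T1) hold because members are certificates. Lemma 7 gives $|c^+|\le2+2(1+\gamma)\le5$. Since $c*Z_\eta\le8/M$ for earlier $\eta$, it also gives $c^+*Z_\eta\le8(2+\gamma)/M\le24/M$.

(b) Draw $c_0,\dots,c_M$ independently according to $\lambda$. Then $\mathbb Eu=\mu(1-\mu)^M$, so $\mathbb Eo=m_\mu$. Members inherit (5.3), and therefore

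$$|o|\ge|c_0-u|-\frac8M+|MuZ|\ge|c_0|-\frac8M-2\gamma\ge|c_0|-\frac\varepsilon2.$$

Taking expectations finishes the proof. □

**Lemma 10.** *Let the tests be chosen by Lemma 9. Suppose the run of a vertex $x$ fixes a node $\nu$ of height $h$ with loss at most $\theta_\nu$. Then there is a certificate of height $h+1$ supported on literals of $A(x)$ that are true at $x$.*

*Proof.* Let $\mu$ and $\pi$ be the mixture and demand of $\nu$, and let $w=w^x$. By (2.4), $a_\nu\ge1/2$, so $\nu$ claims every literal with positive demand. Taking every $\xi_\eta=\bot$ in (2.3) gives

$$|\mu|-|w\pi|\ge1-\theta_\nu.$$

Let $\chi$ equal $(1-\mu)^M$ on $Z_\nu$ and $1-(1-\mu)^M$ elsewhere. Then $\pi\chi\le m_\mu$, with equality on $Z_\nu\cup\bar Z_\nu$. Outside that set, $\mu-\pi\le\bar\mu+\tau$ and $\chi\le M\mu$. Therefore

$$|m_\mu|-|\pi\chi|\le M(\mu*\mu+\tau|\mu|)\le8M\rho+2M\tau\le\frac{5\varepsilon}{16}.$$

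Let $c$ be the restriction of $\pi\chi$ to the active literals true at $x$. Removing the false literals costs mass at most $|w\pi|$. A literal that is claimed by $\nu$ but is not active lies in $E_\eta(\lambda_\eta)$ for an earlier $\eta\in P$. By Lemma 1, removing these literals costs at most $k\kappa/4=\varepsilon/16$. With Lemma 9(b), we obtain

$$|c|\ge|\mu|-|w\pi|-\frac\varepsilon2-\frac{5\varepsilon}{16}-\frac{\varepsilon}{16}\ge1-(2h+3)\varepsilon.$$

Since $c\le m_\mu$, it is a certificate of height $h+1$. □

**Theorem 2.** *Let $s$ be sufficiently large and $k=\lceil s^{1/40}\rceil$. For every deterministic algorithm there is a completely unimodal function on $\{0,1\}^s$ for which each of the first $2^k$ vertices evaluated has at least $s^{3/5}$ improving coordinates.*

*Consequently, a deterministic algorithm that always finds the maximum of a completely unimodal function, or the sink of an acyclic unique sink orientation, makes at least $2^{s^{1/40}}$ evaluations in the worst case.*

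*Proof.* Number the leaves $1,\dots,2^k$ from the left. The adversary will attach a certificate $c^t$ to the $t$-th evaluated vertex $x^t$. On receiving $x^t$ it proceeds as follows, choosing all samples by Lemma 9.

1. If $t>1$, it places a test on the internal node $\nu$ that comes between leaves $t-1$ and $t$. There is one member for each leaf $i$ in the left subtree of $\nu$. This member is $c^i$ if the path of $x^i$ passed through $\nu$, and the seed of leaf $i$ otherwise.
2. It chooses a seed for $x^t$, and places on leaf $t$ a test with this seed as its only member.
3. It runs the procedure on $x^t$ and answers with the configuration $O(x^t)$. For $\phi(x^t)$ it reports a real number that compares with the earlier reports as prescribed by the order of Section 4.

We show by induction that $c^t$ can be chosen with two properties:

(i) It is supported on literals of $A(x^t)$ that are true at $x^t$.

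(ii) It is a certificate of height at most $k+1$, and of height at most that of every untested node on the path of $x^t$.

Property (ii) for the earlier answers makes Lemma 9 applicable in step 1, so the system is admissible. There are two cases.

*The run never moves left at a tested node.* A proper ancestor of leaf $t$ has a test exactly when that leaf lies in its right subtree. So the run reaches leaf $t$ with no pending nodes. The literals of the seed are true at $x^t$, and by Lemma 2(c) the leaf is fixed with loss at most its threshold. Lemma 10 supplies $c^t$, of height $1$.

*The run moves left at a tested node $\eta$, of height $h$.* The whole left subtree of $\eta$ has tests, so every untested node on the path has height at least $h+1$. If $\eta$ is eventually fixed, Lemma 10 supplies $c^t$, of height $h+1$. If it is not, then it is vouched for, and we take the member that vouches for it as $c^t$.

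This completes the induction.

Next we check that answers never change. Let $\nu$ be an untested node on the path of $x^t$. It is later than leaf $t$, while the leftmost leaf below it is not. So leaf $t$ lies in the left subtree of $\nu$, and $c^t$ becomes a member of $\nu$ when $\nu$ receives its test. By (i) and Lemma 6, $R(x^t)$ and $O(x^t)$ stay the same in every later system.

The reported numbers therefore respect the order of the final system. Extend them to a function $\phi$ that is strictly increasing in that order. By Theorem 1, $\phi$ is completely unimodal and agrees with every answer.

Finally, $|c^t|\ge1-(2k+3)\varepsilon\ge1/4$, and the entries of $c^t$ are at most $1$. By (i),

$$\#O(x^t)\ge\rho s/4=\Theta(s^{13/20}),$$

which exceeds $s^{3/5}$ for large $s$. If an algorithm always found the maximum with fewer than $2^k$ evaluations, we could let it evaluate its output as well and obtain a contradiction. An algorithm that sees only configurations is a special case. □

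## 6. An example

The parameters (2.1) require very large $s$, but a single test can be illustrated on the 3-cube with toy parameters. Write $\ell_j=(j,1)$. Take one leaf with an empty sample and the two members $\{\ell_1,\ell_2\}$ and $\{\bar\ell_2,\ell_3\}$, which conflict in coordinate 2. Let $\tau=1/5$ and $\rho s=2$.

Let $\lambda$ be the weight of the first member. The demands on $\ell_1,\ell_2,\bar\ell_2,\ell_3$ are the positive parts of

$$\lambda-\tfrac15,\qquad 2\lambda-\tfrac65,\qquad \tfrac45-2\lambda,\qquad \tfrac45-\lambda.$$

For small $\kappa$, the procedure minimizes the total demand on false literals. Among the minimizers it takes the $\lambda$ nearest to $1/2$.

| $x$ | $\lambda$ | false demand | $A(x)$ | $O(x)$ |
|---|---|---|---|---|
| 111 | 1/2 | 0 | $\ell_1,\ell_3$ | $\{1,2,3\}$ |
| 101 | 1/2 | 0 | $\ell_1,\ell_3$ | $\{1,3\}$ |
| 110 | 4/5 | 0 | $\ell_1,\ell_2,\ell_3$ | $\{1,2\}$ |
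| 001 | 1/5 | 0 | $\ell_1,\bar\ell_2,\ell_3$ | $\{2,3\}$ |
| 100 | 3/5 | 1/5 | $\ell_1,\ell_2,\ell_3$ | $\{1\}$ |
| 011 | 2/5 | 1/5 | $\ell_1,\bar\ell_2,\ell_3$ | $\{3\}$ |
| 010 | 1/2 | 3/5 | $\ell_1,\ell_3$ | $\{2\}$ |
| 000 | 1/2 | 3/5 | $\ell_1,\ell_3$ | $\emptyset$ |

All eight configurations occur, and every improving move leads down the table. The two members are the sets of improving moves at 110 and at 001, although they pull coordinate 2 in opposite directions. Where the mixture is balanced, the disputed coordinate is not claimed.

With many scattered members, the uniform mixture would have no demand at all, and every vertex would pass the test. The sample prevents this.

## 7. An open question

The members of our tests come from the vertices actually evaluated. There are at most $2^k$ of these, and that is what makes Lemma 7 applicable. Against a randomized algorithm, the cube must be chosen before the coins are tossed. If we included every certificate that might arise, the logarithm of their number could grow by a factor of about $M$ at each height, and the proof would fail. For randomized algorithms we therefore do not improve on Baligács, Disser and Mosis [2026].

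*Question.* Is there a $c>0$ such that every randomized algorithm needs $2^{\Omega(s^c)}$ expected evaluations on some acyclic unique sink orientation of the $s$-cube?

Theorem 2 does show that a fast algorithm would need many coins. Suppose an algorithm uses at most $b$ random bits and $T$ evaluations, and succeeds with positive probability on every instance. Trying all $2^b$ strings and evaluating each output gives a deterministic algorithm. Hence $b+\log_2(T+1)\ge s^{1/40}$ for large $s$.

*Complexity issues.* We have not tried to optimize the exponent $1/40$. The theorem concerns the abstract properties of the cube, and it gives no lower bound for games presented by their rewards and transitions. It does show that any polynomial or quasi-polynomial bound for a deterministic policy search must use more than fullness, acyclicity and a completely unimodal payoff.
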